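# The Price of Being Observed in the Blotto Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal strategies for the Blotto game are built by coupling the marginals of the Lotto game so that the bids add up to the budget. All such couplings earn the same payoff, but each makes later bids partly predictable from earlier ones. We determine what this costs when battles are fought one at a time and past bids can be observed. With $n$ equal battlefields and budget ratio $\rho<1$, the best coupling of the richer player gives up $\Theta(\sqrt n)$ battlefields. By leaving the Lotto marginals, she can reduce this to $\frac\rho6\log n+O(1)$, and no further. The loss is $\frac1{12}\log n+O(1)$ when budgets are equal, and $O(1)$ for the poorer player. More generally, we give the value of the sequential game for arbitrary budgets, common battlefield values and order of play, whether one or both players observe. The error is at most a universal multiple of the largest battlefield value.

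## 1 Introduction

In the game that Borel proposed in 1921 [5], two players spread fixed budgets over $n$ battlefields, and each battlefield goes to the higher bid. Two features of this game pull against each other.

1. *Bids must be random*, because a predictable bid is beaten by an arbitrarily small margin.
2. *Bids must be dependent*, because they have to exhaust a deterministic budget.

When all battles happen at once, the second feature is harmless, since payoffs depend only on marginals. Perchet, Rigollet and Le Gouic [13] accordingly solve the game by taking the marginals of the Lotto game, where budgets hold in expectation, and coupling them so that their sum is constant. Any such coupling will do.

The choice of coupling starts to matter once the opponent sees some bids before placing his remaining ones, as in a season of primaries. The coupling of [13] makes the bids of the richer player proportional within a few groups of battlefields. One bid per group reveals the whole allocation, and an observer doubles his payoff. How much must a coupling reveal, and what should a player do if she knows that she is watched?

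**Prior work.** The simultaneous game with equal values was solved by Roberson [14], and the general Lotto game by Kovenock and Roberson [9]. The passage from Lotto to Blotto in [13] rests on the joint mixability theorem of Wang and Wang [15]. Bichler and Ghosh [4] have since made this coupling exact and computable in linear time, again with proportional groups. They also give an approximation scheme for arbitrary budgets. Observation has been studied in three other settings.

- *Smooth contests.* When battles are decided by a smooth contest success function, deterministic proportional spending is an equilibrium of the sequential game [1, 8]. There is then nothing to hide.
- *Bidding games.* Sequential play in which the higher bid wins is an all-pay bidding game. Finite games of this kind are studied algorithmically in [2]. The result closest to ours is due to Avni, Jecker and Žikelić [3]: with an infinite horizon, the long-run fraction of battles won is given by the Lotto formula. The effects that we compute vanish in such a limit.
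- *Scouting.* In [6, 7], a Lotto player receives information on the bid that he is about to face. Our observer sees only battles that are already over.

To our knowledge, neither the exploitability of Lotto couplings nor the correction to the Lotto value in the sequential game was known.

**Our contributions.** Let $\rho\le1$ be the ratio of the budget of the poorer player $B$ to that of the richer player $A$. Set $e_P=1$ if the past bids of player $P$ are observed, and $e_P=0$ otherwise. With $n$ equal battlefields, the number of battlefields that $B$ can secure in expectation is

$$
\frac{\rho n}{2}+\frac{\rho}{12}\Big[(e_A-e_B)\log n+(e_A+e_B)\log\big(1+n(1-\rho)^2\big)\Big]+O(1),\tag{1}
$$

uniformly in $n$ and $\rho$, and $A$ can hold him to this amount. This is a special case of Theorem 9, which allows heterogeneous values in any order.

We also find the exact order of what the best Lotto coupling gives away; see Table 1. For $\rho<1$, we describe an explicit strategy that achieves the logarithmic loss of the richer player. It takes linear time and can be drawn before play begins.

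| Observed player | Richer ($\rho<1$) | Equal budgets | Poorer ($\rho<1$) |
|---|---|---|---|
| Best Lotto coupling | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ | $O(1)$ |
| Best strategy | $\frac{\rho}{6}\log n+O(1)$ | $\frac1{12}\log n+O(1)$ | $O(1)$ |

*Table 1. Battlefields lost, relative to the simultaneous game, by a player who is observed and observes nothing. Values are equal and $\rho$ is fixed.*

The constants have a simple origin. The Lotto value is strictly concave in a player's budget when she is ahead, and linear when she is behind. Random bids make her remaining budget fluctuate, and an observer profits from the concavity. With $k$ battles left, this costs $\rho/(6k)$ if she is ahead and nothing otherwise. With equal budgets, she is ahead half of the time. A similar mechanism produces the logarithmic loss in the online knapsack problem [11].

Section 2 describes the games. Section 3 treats Lotto couplings and the explicit strategy. Section 4 computes the value. The longer calculations are in the appendix.

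**Notation.** We write $\vee$ and $\wedge$ for maximum and minimum, and $\|\cdot\|$ for the Euclidean norm. Except in the abstract and in Table 1, the letter $C$ and the constants in $O(\cdot)$ are universal.

## 2 Blotto games with observation

### 2.1 The simultaneous game

Battlefield $i$ is worth $v_i>0$ to both players, with $\sum_iv_i=1$, and we set $\bar v=\max_iv_i$. The budgets are $T_A\ge T_B>0$, and $\rho=T_B/T_A$. We denote a player by $P$ and her opponent by $\bar P$. The bids of $P$ are nonnegative and sum to at most $T_P$ almost surely. Ties may be split by any rule, since all our guarantees count them as losses.

In the Lotto game, a player with budget $x$ facing budget $y$ obtains [9]

$$
L(x,y)=\frac{x}{2y}\ \text{ if }x\le y,\qquad L(x,y)=1-\frac{y}{2x}\ \text{ if }x\ge y .
$$

Write $\mathsf F(p,b)=(1-p)\delta_0+p\,\mathsf{Unif}[0,b]$. The optimal Lotto marginals of $P$ are $\mathsf F(T_P/T_A,\,2T_Av_i)$. A coupling whose sum is almost surely constant is called a *joint mix*. We call a joint mix of the Lotto marginals a *Lotto coupling*.

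**Proposition 1** ([15, Theorem 3.2] and [13, Section 2.3]). *Consider finitely many laws on intervals $[0,b_i]$, with means $m_i$, such that*

$$
\max_ib_i\le\sum_im_i\le\sum_ib_i-\max_ib_i .
$$

*They admit a joint mix if all have non-increasing densities, if all have non-decreasing densities, or if all are of the form $\mathsf F(p_i,b_i)$. In the last case, the first inequality implies the second.*

The set of joint mixes is compact and has a closed graph in the parameters used below, so we may select them measurably.

Player $P$ has a Lotto coupling when $\bar v\le T_P/(2T_A)$, and it guarantees her $L(T_P,T_{\bar P})$ in the simultaneous game. For $\bar v\le\rho/2$, the Lotto couplings are therefore optimal [13]. For equal values and $\rho>2/n$, they are the only optimal strategies [14, Theorem 2].

### 2.2 Exposed and hidden players

Now let the battles take place in the order $1,\dots,n$, with the two bids of each battle placed simultaneously. Player $P$ is *exposed* ($e_P=1$) if her opponent learns her bid after each battle. She is *hidden* ($e_P=0$) if he learns nothing about her bids, not even the outcomes, until the end. The case $e_A=e_B=0$ is the simultaneous game.

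Let $V_P$ be the supremum of the expected payoffs that $P$ can guarantee. Then $V_A+V_B\le1$. Payoffs are discontinuous, so we do not assume equality and estimate both quantities.

The order of play enters through

$$
W_i=\sum_{j\ge i}v_j,\qquad a_i=\frac{v_i}{W_i},\qquad s_i=\sum_{j\le i}a_j^2,\qquad H=\sum_{i=1}^n\frac{v_i^2}{W_i}.
$$

For equal values, $nH=\log n+O(1)$. Throughout, $X_i$ denotes the bids of the player under study and $Y_i$ those of her opponent.

### 2.3 Paying the mean instead of the bid

A hidden player can almost ignore the hard budget constraint, even if she decides on her marginals as the game goes.

**Lemma 2.** *Let $0<b\le R$. Let $\mu$ be either $\mathsf F(p,b)$ or the law with density $2u/b^2$ on $[0,b]$, and let $m$ be its mean. There is a coupling of $U\sim\mathsf{Unif}[0,R]$ and $X\sim\mu$ such that $U+m-X\sim\mathsf{Unif}[0,R]$.*

*Proof.* Since $R\le R+m\le R+b$, Proposition 1 provides $Z_1,Z_2\sim\mathsf{Unif}[0,R]$ and $X\sim\mu$ with $Z_1+Z_2+X=R+m$. Take $U=R-Z_1$. ∎

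To *bid through a reserve* of size $R$, a player privately draws $U\sim\mathsf{Unif}[0,R]$. Whenever she needs a bid with law $\mu$, she draws $X$ given $U$ from this coupling and replaces $U$ by $U+m-X$.

Suppose that the successive laws are chosen from information independent of these private draws. Then, given that information, $U$ stays uniform and every bid has its intended law. Moreover, the sum of the bids exceeds the sum of their means by at most $R$.

A stationary error term is also the idea behind systematic sampling [12] and the Gaussian fixed point walk [10]. Joint mixes are glued along an auxiliary uniform variable in [4].

## 3 From couplings to martingales

### 3.1 What Lotto couplings reveal

In the couplings of [13] and [4], the ratio $X_i/v_i$ of player $A$ is constant on each of at most four groups. After seeing one bid in a group, $B$ can narrowly outbid her on a fraction $\rho$ of its value, up to $O(\bar v)$. He then earns $\rho-O(\bar v)$ instead of $\rho/2$. The next theorem shows how far a better coupling can go.

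**Theorem 3.** *Let $\bar v\le1/2$ and let $A$ be exposed.*

1. *Against every Lotto coupling of $A$, player $B$ can earn at least $\frac\rho2+\frac{\rho}{240}\|v\|-3\bar v$.*
2. *Against some Lotto coupling of $A$, he can earn at most $\frac\rho2+\sqrt3\,\|v\|+4\bar v$.*

*Proof.* We prove the first part here and the second in Appendix A.1. Scale so that $T_A=1$, and set

$$
d_i=\mathbb E[X_i\mid X_1,\dots,X_{i-1}]-v_i,\qquad D=\sum_i\mathbb E|d_i| .
$$

We first show that $D\ge\|v\|/60$. Because $\sum_iX_i=1$, the martingale sum $M=\sum_i(X_i-v_i-d_i)$ equals $-\sum_id_i$. Hence $D\ge\mathbb E|M|$.

Given the past, the $i$th increment of $M$ lies in an interval of length $2v_i$. The Azuma–Hoeffding inequality then gives $\mathbb EM^4\le16\|v\|^4$. Since $|d_i|\le\|v\|$, we also have

$$
\mathbb EM^2=\tfrac13\|v\|^2-\sum_i\mathbb Ed_i^2\ge\tfrac13\|v\|^2-\|v\|D .
$$

So either $D>\|v\|/6$, or $\mathbb EM^2\ge\|v\|^2/6$. In the second case, Hölder's inequality yields $\mathbb E|M|\ge(\mathbb EM^2)^{3/2}(\mathbb EM^4)^{-1/2}\ge\|v\|/60$.

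Let $r=\rho-2\bar v$. We may assume $r>0$, as the claimed bound is negative otherwise. Player $B$ knows $d_i$ before battle $i$, and distinguishes two kinds of battles.

- If $d_i<0$, he bids from $\mathsf F(r,2v_i)$ through a reserve of size $2\bar v$. Given the past bids of $A$, he earns $r(v_i+|d_i|)/2$ on average.
- If $d_i\ge0$, he adds $rv_i$ to a separate account. If the account now holds at least $2v_i$, he bids $2v_i$ from it and wins almost surely. Otherwise he bids $0$. The balance left after each battle is at most $2\bar v$, and he earns half of what he spends.

He spends at most $r+2\bar v=\rho$. Since $\mathbb Ed_i=0$, he earns at least $r/2-\bar v+rD/4$, which gives the claim. ∎

The poorer player can do much better, because she can absorb fluctuations of her budget by adjusting how often she forfeits.

**Theorem 4.** *If $2\bar v\le\rho<1$, then $B$ has a Lotto coupling that guarantees $\frac\rho2-\frac{20\bar v}{(1-\rho)^2}$ even when exposed.*

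The construction is in Appendix A.2.

### 3.2 An explicit strategy for the richer player

An observer gains by spending his money when victories are cheap. If the return on his money is a martingale, timing is of no use to him. This requirement leads to the recursion

$$
w_n=v_n,\qquad w_i=\frac{v_i}{1-e^{-v_i/w_{i+1}}}\quad(i<n).
$$

**Theorem 5.** *Let $A$ bid $X_i=U_i\,x_i\,v_i/w_i$, where $x_i$ is her remaining budget and the $U_i$ are independent and uniform on $[0,1]$. Even when $A$ is exposed, $B$ earns at most $\rho w_1$, and*

$$
w_1\le\frac12+\frac H6+2\bar v .
$$

*Proof.* The strategy is feasible because $v_i\le w_i$. Let $\lambda_i=w_i/x_i$. Given the past, a bid $Y_i$ earns at most $\lambda_iY_i$. For $i<n$,

$$
\mathbb E\,\frac1{1-U_iv_i/w_i}=-\frac{w_i}{v_i}\log\Big(1-\frac{v_i}{w_i}\Big)=\frac{w_i}{w_{i+1}},
$$

so $(\lambda_i)$ is a martingale. As $Y_i$ is chosen before $U_i$ is revealed,

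$$
\mathbb E\sum_i\lambda_iY_i=\mathbb E\Big[\lambda_n\sum_iY_i\Big]\le\lambda_1T_B=\rho w_1 .
$$

To bound $w_1$, set $w_{n+1}=0$ and $g_i=w_i-w_{i+1}-v_i/2$, so that $w_1=\frac12+\sum_ig_i$. We have $g_n=v_n/2$. For $i<n$, we have $g_i=w_{i+1}(u\coth u-1)$ with $u=v_i/(2w_{i+1})$. Since $0\le u\coth u-1\le u\wedge(u^2/3)$, it follows that $w_i\ge W_i/2$ and

$$
g_i\le\frac{v_i}2\wedge\frac{v_i^2}{6W_{i+1}}.
$$

The indices with $W_{i+1}<\bar v$ have total value below $2\bar v$, so they contribute at most $\bar v$. For the others, $v_i^2/W_{i+1}\le v_i^2/W_i+\bar v^2(1/W_{i+1}-1/W_i)$, and the last terms sum to at most $\bar v$. ∎

For equal values, $A$ bids a uniform fraction of at most $q_{n-i}$ of her remaining budget, where $q_0=1$ and $q_{k+1}=1-e^{-q_k}$. These are the survival probabilities of the critical Poisson branching process.

## 4 The value of the sequential game

Fix a player $P$, write $\alpha=e_P$ and $\beta=e_{\bar P}$, and assume $\alpha+\beta\ge1$. We construct a potential that $P$ can maintain in each battle up to a small error. As in Lindeberg's proof of the central limit theorem, Gaussian smoothing makes these errors summable.

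### 4.1 Smoothing the Lotto value

For $0\le\tau\le1$ and $(x,y)\in\mathbb R_+^2\setminus\{0\}$, define

$$
\ell_\tau(x,y)=\mathbb E\,L(xe^{\xi},y),\qquad \xi\sim\mathcal N\Big(\frac{(\beta-\alpha)\tau}6,\ \frac{(\alpha+\beta)\tau}3\Big).
$$

The corresponding function of the opponent, evaluated at $(y,x)$, is $1-\ell_\tau(x,y)$.

**Lemma 6.** *Let $0<\tau\le1$ and $\ell=\ell_\tau$.*

*(a) The function $\ell$ is homogeneous of degree $0$, and it is non-increasing and convex in $y$. For $x,y>0$ and $Z=\log(x/y)+\xi$,*

$$
\partial_\tau\ell=\frac{\alpha x^2\ell_{xx}+\beta y^2\ell_{yy}}6=\frac{\beta\,\mathbb E[e^Z;Z<0]-\alpha\,\mathbb E[e^{-Z};Z>0]}6 .
$$

*Moreover, $0\le x\ell_x\le1/2$, $|\partial_\tau\ell|\le1/6$ and $|\partial^2_\tau\ell|\le C/\tau$.*

*(b) On $\{1/2\le x\vee y\le1\}$, the derivatives of $\ell$ in $(x,y)$ of order at most two are $O(1)$. Those of order three are $O(\tau^{-1/2})$.*

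*(c) If $x\vee y=1$, then $\nabla\ell=\frac{1+O(\sqrt\tau)}2\,(y,-x)$, $\ \ell=O(x)$, $\ \ell_{yy}=O(x)$, and*

$$
(1-x)|\ell_{xx}|+(1-y)|\ell_{yy}|=O(\sqrt\tau).
$$

*(d) If $x\le y/2$, then $\ell=e^{\beta\tau/3}\,x/(2y)+O(\tau^2)$.*

These Gaussian estimates are proved in Appendix A.3.

Let $K$ be a large universal constant, and assume that $\bar v$ is below a universal threshold smaller than $1/K$. Let $N$ be the last index with $W_N\ge K\bar v$. Then $N<n$ and $(K-1)\bar v\le W_{N+1}<K\bar v$. We merge the last battlefields by setting $v'_j=v_j$ for $j\le N$ and $v'_{N+1}=W_{N+1}$. For $i\le j\le N+1$, define

$$
\kappa_j=\frac{\bar v}{W_j},\qquad \tau_{i,j}=\kappa_j^2+\sum_{i\le k<j}a_k^2,\qquad \Phi_i=\sum_{j=i}^{N+1}v'_j\,\ell_{\tau_{i,j}} .
$$

Since $a_k^2\le\bar v(1/W_{k+1}-1/W_k)$, we have

$$
s_{j-1}\le\kappa_j,\qquad \tau_{i,j}\le2\kappa_j,\qquad a_i\le\kappa_i\le\kappa_j\le\frac1{K-1}.\tag{2}
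$$

Comparing sums with the integrals of $w^{-1/2}$ and $w^{-3/2}$ gives

$$
\sum_{j>i}v'_j\sqrt{\kappa_j}\le2W_i\sqrt{\kappa_i},\qquad \sum_{j\le N+1}v'_j\kappa_j^{3/2}\le3\bar v.\tag{3}
$$

The error allowed in battle $i\le N$ is

$$
\varepsilon_i=v_i\kappa_i^{3/2}+a_i^3\sum_{j>i}v'_j\,\tau_{i+1,j}^{-1/2}.
$$

For $i<j$ we have $a_i^2\le\kappa_j^2\le\tau_{i+1,j}$, so $\tau_{i,j}\le2\tau_{i+1,j}$. Therefore

$$
\sum_{i<j}\frac{a_i^3}{\sqrt{\tau_{i+1,j}}}\le\sqrt2\,\kappa_j\sum_{i<j}\frac{\tau_{i,j}-\tau_{i+1,j}}{\sqrt{\tau_{i,j}}}\le2\sqrt2\,\kappa_j\sqrt{\tau_{1,j}}\le4\kappa_j^{3/2}.
$$

Together with (3), this shows that

$$
\sum_{i\le N}\varepsilon_i\le15\,\bar v.\tag{4}
$$

### 4.2 A single battle

We keep an account for each player. An exposed player is charged her bid, while a hidden player is charged only a mean.

**Lemma 7.** *Let $i\le N$, $x>0$ and $y\ge0$, with $x\ge4a_i(x\vee y)$. There are $b\le3a_i(x\vee y)$ and a mixture $\mu$ of two laws, some $\mathsf F(p,b)$ and the law with density $2u/b^2$ on $[0,b]$, with the following properties.*

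1. *Both components have mean at least $(1-C\sqrt{\kappa_i})\,a_ix$.*
2. *Let $X\sim\mu$, and let $Y\ge0$ be independent of this draw. Set $\hat X=X$ if $\alpha=1$, and let $\hat X$ be the mean of the component that produced $X$ if $\alpha=0$. Set $\hat Y=Y$ if $\beta=1$, and $\hat Y=\mathbb EY$ if $\beta=0$. If $\hat Y\le y$, then*

$$
v_i\,\mathbb P(X>Y)+\mathbb E\,\Phi_{i+1}(x-\hat X,\,y-\hat Y)\ge\Phi_i(x,y)-C\varepsilon_i.\tag{5}
$$

The law $\mu$ is a Lotto marginal whose density is slightly tilted, so that the opponent is indifferent among his bids to second order. The proof is in Appendix A.4.

### 4.3 From a single battle to a strategy

**Proposition 8.** $V_P\ge\Phi_1(T_P,T_{\bar P})-C\bar v$.

*Proof.* Player $P$ bids as in Lemma 7 and updates the accounts by $x_{i+1}=x_i-\hat X_i$ and $y_{i+1}=y_i-\hat Y_i$. She stops, and bids $0$ from then on, at the first index $\sigma$ such that $\sigma=N+1$ or $x_\sigma<4a_\sigma(x_\sigma\vee y_\sigma)$.

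In the first case, $\Phi_\sigma\le K\bar v$. In the second, Lemma 6(c) gives $\Phi_\sigma(x_\sigma,y_\sigma)\le CW_\sigma a_\sigma\le C\bar v$. Summing (5) over $i<\sigma$ and using (4), we find that she earns at least $\Phi_1(x_1,y_1)-C\bar v$. It remains to implement this scheme under each information structure.

*Case 1: both players are exposed.* Take $(x_1,y_1)=(T_P,T_{\bar P})$. The accounts are the true remaining budgets, and $P$ knows them.

*Case 2: only $P$ is exposed.* For $h>0$, consider the finite game with the same information structure, in which bids are multiples of $h$ and $P$ loses ties. A mixed strategy of $P$ in this game guarantees the same amount in the original game. Indeed, rounding the opponent's bids down to the grid keeps them feasible and does not change which battles $P$ wins outright. By the minimax theorem, it suffices to answer each fixed mixed strategy of the opponent in the finite game.

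Given such a strategy, $P$ starts from $(T_P-nh,T_{\bar P})$ and submits each $X_i$ rounded up to the grid. Her bids are independent of the pure strategy that the opponent has drawn. She can therefore compute the conditional mean $\hat Y_i$, by averaging his response to her past bids over his pure strategies. Each pure strategy respects his budget along every sequence of her bids. The averages do too, so $\hat Y_i\le y_i$ and Lemma 7 applies. Finally, let $h\to0$.

*Case 3: only the opponent is exposed.* The opponent learns nothing, so we may regard his bids as a fixed vector. Player $P$ sets aside $R=C_0\bar vT_P$, with $C_0$ chosen below, and starts from $(T_P-R,T_{\bar P})$. By Lemma 6(a), this lowers $\Phi_1$ by $O(\bar v)$.

As long as $x_i\ge y_i/2$, she chooses a component of $\mu$ with a fresh coin and bids from it through a reserve of size $R$. The accounts depend only on these coins and on the opponent's bids. Hence, given the earlier coins, $(X_i,\hat X_i)$ has the law required in Lemma 7. Her spending exceeds her charges by at most $R$.

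We must check that $b\le R$. The first property of Lemma 7 gives

$$
\frac{x_{i+1}}{W_{i+1}}\le\big(1+Ca_i\sqrt{\kappa_i}\big)\frac{x_i}{W_i},
$$

and $\sum_{i\le N}a_i\sqrt{\kappa_i}\le3$ by (3). Thus $x_i/W_i\le CT_P$. It follows that $b\le6a_ix_i\le C_0\bar vT_P$ for a suitable universal $C_0$.

At the first index with $x_i<y_i/2$, she switches for good to the strategy and the potential of Case 1, started from $(x_i,y_i)$. The leading term in Lemma 6(d) does not depend on $\alpha$. The switch therefore changes the potential by $O(\sum_jv'_j\kappa_j^2)=O(\bar v)$. ∎

### 4.4 The main result

Call battle $i$ *early* if $s_i\le(1-\rho)^2$, and *late* otherwise. Split $H=H_{\rm early}+H_{\rm late}$ accordingly. In early battles, the lead of $A$ dominates the fluctuations of the budgets. In late battles, either player may be ahead.

**Theorem 9.** *For all values $v_1,\dots,v_n$, all $\rho\in(0,1]$ and all $e_A,e_B\in\{0,1\}$,*

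$$
V_B=\frac\rho2+\frac\rho6\,e_A\,H_{\rm early}+\frac\rho{12}\,(e_A-e_B)\,H_{\rm late}+O(\bar v),\qquad V_A=1-V_B+O(\bar v).
$$

*Proof.* All terms are bounded, so we may assume that $\bar v$ is small. Suppose first that $e_A=e_B=0$. A Lotto coupling gives $V_A\ge1-\rho/2$. Either $B$ has one as well, or $\rho/2<\bar v$. The claim follows.

Otherwise, apply Proposition 8 to both players. Their potentials sum to $1$, and $V_A+V_B\le1$. Each $V_P$ is thus within $O(\bar v)$ of its potential. It remains to evaluate $\Phi_1(\rho,1)$ for $P=B$, that is, with $\alpha=e_B$ and $\beta=e_A$.

Let $f(\tau)=\partial_\tau\ell_\tau(\rho,1)$. Since $\tau_{1,j}=\kappa_j^2+s_{j-1}$ and $|f|\le1/6$, the bound (3) gives

$$
\Phi_1(\rho,1)=\sum_jv'_j\,\ell_{s_{j-1}}(\rho,1)+O(\bar v)=\frac\rho2+\sum_{i\le N}W_{i+1}\int_{s_{i-1}}^{s_i}f(\tau)\,d\tau+O(\bar v).\tag{6}
$$

Set $\Delta=1-\rho$ and $Z=\log\rho+\xi$. We estimate $f$ by Lemma 6(a).

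If $\tau\le\Delta^2$, then $\mathbb P(Z>0)\le\mathbb P(|\xi|>\Delta)\le C\tau/\Delta^2$. Also $|(e^Z\wedge1)-\rho|\le|\xi|$. Hence

$$
f(\tau)=\frac{\beta\rho}6+O\Big(\sqrt\tau+\frac\tau{\Delta^2}\Big).
$$

If $\Delta^2<\tau\le s_N$, then $\Delta\le1/2$ by (2), so $|\log\rho|\le2\Delta$. It follows that $\mathbb P(Z>0)=\frac12+O(\sqrt\tau+\Delta/\sqrt\tau)$, that $\mathbb E|Z|=O(\sqrt\tau)$, and that $\rho=1-O(\sqrt\tau)$. Hence

$$
f(\tau)=\frac{(\beta-\alpha)\rho}{12}+O\Big(\sqrt\tau+\frac\Delta{\sqrt\tau}\Big).
$$

For $\tau\le s_i$, (2) gives $W_{i+1}\le\bar v/\tau$. The remainders therefore contribute to (6) at most

$$
C\bar v\int_0^1\Big(\sqrt\tau+\Big(\frac\tau{\Delta^2}\wedge\frac\Delta{\sqrt\tau}\Big)\Big)\frac{d\tau}\tau=O(\bar v),
$$

where the minimum is $0$ if $\Delta=0$.

Finally, $W_{i+1}(s_i-s_{i-1})=v_i^2/W_i-v_ia_i^2$, and $\sum_{i\le N}v_ia_i^2\le3\bar v$. At most one interval $[s_{i-1},s_i]$ straddles $\Delta^2$, and it contributes $O(\bar v)$. The indices $i>N$ contribute at most $K\bar v$ to $H$. This turns (6) into the stated formula. ∎

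**Corollary 10.** *For equal values, $nV_B$ is given by (1). For arbitrary values and $\rho<1$, the strategy of Theorem 5 is optimal for an exposed player $A$ up to $O\big(\bar v\log\frac2{1-\rho}\big)$, whether or not she observes $B$.*

*Proof.* With equal values and $k=n-i+1$, we have $\frac1k-\frac1n<s_i\le\frac1{k-1}-\frac1n$. Let $k^*=n/(1+n(1-\rho)^2)$. Battle $i$ is late if $k\le k^*$, and early if $k\ge k^*+1$. Thus $nH_{\rm early}=\log(n/k^*)+O(1)$ and $nH_{\rm late}=\log k^*+O(1)$, which gives (1).

For arbitrary values, the argument for (2) shows that $s_i\le2\bar v/W_i$ for every $i$. Late battles therefore have $W_i<2\bar v/(1-\rho)^2$, and

$$
H_{\rm late}\le\int_0^{2\bar v/(1-\rho)^2}\Big(1\wedge\frac{\bar v}w\Big)dw=O\Big(\bar v\log\frac2{1-\rho}\Big).
$$

Comparing Theorems 5 and 9 completes the proof. ∎

**Remark 11.** The order of play can decide whether the logarithm appears at all. Take $m$ battlefields of value $1/(2m)$ and $m^2$ battlefields of value $1/(2m^2)$. If the large ones come first, then $H=O(\bar v)$, and exposure costs $O(\bar v)$. If they come last, then $H=\bar v\log m+O(\bar v)$.

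## A Omitted proofs

### A.1 Proof of Theorem 3, second part

Let $T_A=1$. Player $A$ draws independent bids $X_i\sim\mathsf{Unif}[0,2v_i]$ and tracks $S_i=\sum_{j<i}(X_j-v_j)$. She stops doing so at the first index $\sigma$ with $W_\sigma<3|S_\sigma|+4\bar v$. Clearly $\sigma\le n$.

If $\sigma=1$, then $S_\sigma=0$ and $W_\sigma=1$. If $\sigma>1$, then $W_\sigma\ge3|S_{\sigma-1}|+3\bar v\ge3(|S_\sigma|\vee\bar v)$. In both cases,

$$
\theta:=-3S_\sigma/W_\sigma\in[-1,1],\qquad W_\sigma-|S_\sigma|\ge2\bar v .
$$

For $i\ge\sigma$, consider the densities $\big(1+\theta(u/v_i-1)\big)/(2v_i)$ on $[0,2v_i]$. They are monotone in the same direction. Their means $v_i(1+\theta/3)$ add up to $W_\sigma-S_\sigma$, which is her remaining budget. By Proposition 1 they admit a joint mix, from which she draws her remaining bids.

Reflecting the independent draws by $X_j\mapsto2v_j-X_j$ preserves their law and $\sigma$, and changes the sign of $\theta$. Hence $\mathbb E[\theta;\sigma\le i]=0$ for all $i$. Every $X_i$ is thus exactly uniform, and the strategy is a Lotto coupling.

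Before $\sigma$, a bid $Y_i$ earns at most $Y_i/2$. From $\sigma$ on, $B$ earns at most $W_\sigma$. Since $\mathbb ES_\sigma^2\le\|v\|^2/3$, we have $\mathbb EW_\sigma\le\sqrt3\,\|v\|+4\bar v$. ∎

### A.2 Proof of Theorem 4

Let $T_A=1$, let $x_i$ be the remaining budget of $B$, and set $p_i=x_i/W_i$. Let $\sigma\le n$ be the first index with $x_\sigma<4\bar v$ or $x_\sigma>W_\sigma-\bar v$. For $i<\sigma$, player $B$ bids from $\mathsf F(p_i,2v_i)$. This law has mean $p_iv_i$, so $(p_{i\wedge\sigma})$ is a martingale started at $\rho$.

At time $\sigma$ we have $2\bar v\le x_\sigma\le W_\sigma$. By Proposition 1, $B$ can finish with a joint mix of the laws $\mathsf F(p_\sigma,2v_i)$, $i\ge\sigma$. The $i$th marginal is then $\mathsf F(\mathbb Ep_{i\wedge\sigma},2v_i)=\mathsf F(\rho,2v_i)$, so this is a Lotto coupling.

Against adaptive bids with $\sum_iY_i\le1$, it earns at least

$$
\mathbb E\sum_{i<\sigma}p_i\Big(v_i-\frac{Y_i}2\Big)=\mathbb E\Big[p_\sigma\sum_{i<\sigma}\Big(v_i-\frac{Y_i}2\Big)\Big]\ge\mathbb E\Big[p_\sigma\Big(\frac12-W_\sigma\Big)\Big]=\frac\rho2-\mathbb Ex_\sigma .
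$$

To bound $\mathbb Ex_\sigma$, let $4\bar v/(1-\rho)\le w<1$, and let $j$ be the last index with $W_j>w$. If $x_\sigma>w$, then $\sigma\le j$ and $p_\sigma>1-\bar v/w\ge\rho+(1-\rho)/2$.

Given the past, the $i$th martingale increment lies in an interval of length $2v_i/W_{i+1}$. For $i<j$ we have $W_i\le2W_{i+1}$, so the squares of these lengths sum to at most $8\bar v/w$. The Azuma–Hoeffding inequality gives

$$
\mathbb P(x_\sigma>w)\le\exp\Big(-\frac{(1-\rho)^2w}{16\bar v}\Big).
$$

Integrating in $w$ yields $\mathbb Ex_\sigma\le20\bar v/(1-\rho)^2$. ∎

### A.3 Proof of Lemma 6

We have $L(x,y)=g(\log(x/y))$, where $g$ is the Laplace distribution function, with $g'(z)=e^{-|z|}/2$. Thus $\ell=\mathbb Eg(Z)$. Differentiating gives

$$
x\ell_x=-y\ell_y=\tfrac12\mathbb Ee^{-|Z|},\qquad x^2\ell_{xx}=-\mathbb E[e^{-Z};Z>0],\qquad y^2\ell_{yy}=\mathbb E[e^Z;Z<0].\tag{7}
$$

*(a)* In the variable $z=\log(x/y)$, the heat equation reads $\partial_\tau\ell=\frac{\alpha+\beta}6\ell_{zz}+\frac{\beta-\alpha}6\ell_z$. Moreover, $x^2\ell_{xx}=\ell_{zz}-\ell_z$ and $y^2\ell_{yy}=\ell_{zz}+\ell_z$. With (7), this proves everything except the bound on $\partial_\tau^2\ell$. That bound holds because $\partial_\tau\ell$ is the expectation of a bounded function of $Z$, and the $\tau$-derivative of the density of $Z$ has $L^1$ norm $O(1/\tau)$.

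*(b)* Let $G=e^\xi$, let $\varphi$ be its density, and set $h(r)=\ell(r,1)$. Then $0\le h'\le\mathbb EG/2$. By (7),

$$
h''(r)=-r^{-3}\,\mathbb E[G^{-1};G>1/r],\qquad h'''(r)=3r^{-4}\,\mathbb E[G^{-1};G>1/r]-r^{-4}\varphi(1/r).
$$

Hence $|h''(r)|\le\mathbb E[G^2;G>1/r]=O(1)$, and $|h'''|\le3\,\mathbb EG^3+\sup_uu^4\varphi(u)=O(\tau^{-1/2})$. These derivatives extend continuously to $r=0$. Writing $\ell=h(x/y)$ settles the region $x\le y$. Exchanging the players settles the region $x\ge y$.

*(c)* If $x\vee y=1$, then $e^{-|z|}=xy$. Also $\mathbb Ee^{-|Z|}=(1+O(\sqrt\tau))e^{-|z|}$. With (7), this gives the gradient, the boundary cases following by continuity.

If $y=1$, both $\ell$ and $\ell_{yy}$ are at most $x\,\mathbb EG$. If $x=1$, they are $O(1)$ by (b).

If $x<1=y$, then $1-x\le\xi$ on the event $\{G>1/x\}$. Therefore $(1-x)|\ell_{xx}|\le\mathbb E[G^2|\xi|]=O(\sqrt\tau)$. The term $(1-y)|\ell_{yy}|$ is treated symmetrically.

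*(d)* If $x\le y/2$, the difference $L(xG,y)-xG/(2y)$ vanishes for $G\le2$, and its absolute value is always at most $G$. We conclude with $\mathbb EG=e^{\beta\tau/3}$ and $\mathbb E[G;G>2]\le C\,\mathbb E[G\xi^4]=O(\tau^2)$. ∎

### A.4 Proof of Lemma 7

By homogeneity, we may assume $x\vee y=1$. We drop the index $i$ from $v,W,a,\kappa$. We write $\Phi$ for $\Phi_{i+1}$ and evaluate its derivatives at $(x,y)$. The implicit constants below do not depend on $K$, and $a\le\kappa\le1/K$.

By Lemma 6, (2) and (3),

$$
\nabla\Phi=\frac\omega2(y,-x),\qquad\omega=W\big(1+O(\sqrt\kappa)\big),\qquad\nabla^2\Phi=O(W),\qquad0\le\Phi_{yy}\le CWx .
$$

Set $m=v/\omega=a(1+O(\sqrt\kappa))$.

*Step 1: the law $\mu$.* Define

$$
q(u)=mx\,\Phi_{xy}\,u+\Phi_{yy}\Big(\frac\beta2u^2+(1-\beta)\,my\,u\Big),\qquad c(u)=\frac{vx}{2m}\,u+q(u).
$$

On $[0,3a]$ we have $q'=O(vx)$, so $c'=\frac{vx}{2m}(1+O(a))$. For $K$ large, $c$ is increasing on this interval and reaches $vx$ at a point $b=2m+O(a^2)\le3a$. Let $\mu$ be the law on $[0,b]$ given by

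$$
v\,\mathbb P(X>u)+c(u)=vx,\qquad0\le u\le b.\tag{8}
$$

It has an atom of mass $1-x$ at $0$, and density $(c'(0)+\beta\Phi_{yy}u)/v$ on $(0,b]$. It is therefore a mixture of the required form. The triangular component has weight $\theta=\beta\Phi_{yy}b^2/(2v)=O(ax)$, and $p=(x-\theta)/(1-\theta)=x(1+O(a))$.

The means of the components are $pb/2=mx(1+O(a))$ and $2b/3\ge pb/2$. This proves the first property.

*Step 2: moments.* We have $\mathbb E\hat X=\mathbb EX=\int_0^b(x-c(u)/v)\,du$. Between $b$ and $2m$, the integrand is $O(a)$ on an interval of length $O(a^2)$. Hence

$$
\mathbb EX=mx-\frac1v\int_0^{2m}q(u)\,du+O(a^3)=mx+O(a^2).
$$

Computing the integral and multiplying by $\Phi_x=vy/(2m)$, we obtain

$$
\Phi_x\,\mathbb EX=\frac{vxy}2-m^2\Big[xy\,\Phi_{xy}+\Big(\frac23\beta y+(1-\beta)y^2\Big)\Phi_{yy}\Big]+O(va^2).\tag{9}
$$

The mixture representation also gives

$$
\mathbb E\hat X^2=m^2\Big[x^2+\alpha\Big(\frac43x-x^2\Big)\Big]+O(a^3).\tag{10}
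$$

*Step 3: expansion of the payoff.* Let $J$ denote the left-hand side of (5). Replacing $Y$ by $Y\wedge b$ leaves $\mathbb P(X>Y)$ unchanged. It cannot increase $J$, because $\Phi$ is non-increasing in $y$. So we may assume $Y\le b$.

Both charges are then at most $3a$, with $\hat X<x$ and $\hat Y\le y$. Lemma 6(b) thus applies on the segment from $(x,y)$ to $(x-\hat X,y-\hat Y)$. By Taylor's formula, independence and $va^2\le\varepsilon_i$,

$$
J=\Phi-\Phi_x\,\mathbb EX+\tfrac12\Phi_{xx}\,\mathbb E\hat X^2+Q+O(\varepsilon_i),
$$

where

$$
Q=v\,\mathbb P(X>Y)+\Big(\frac{vx}{2m}+mx\,\Phi_{xy}\Big)\mathbb EY+\tfrac12\Phi_{yy}\,\mathbb E\hat Y^2 .
$$

If $\beta=1$, then $Q=v\,\mathbb P(X>Y)+\mathbb Ec(Y)=vx$ by (8). If $\beta=0$, we use $(\mathbb EY)^2\ge2my\,\mathbb EY-m^2y^2$ and $\Phi_{yy}\ge0$ before applying (8). In both cases,

$$
Q\ge vx-\tfrac12(1-\beta)\,m^2y^2\,\Phi_{yy}.
$$

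Now insert (9) and (10). Since $x\vee y=1$, we have $x-xy/2=L(x,y)$. By homogeneity, $x^2\Phi_{xx}+2xy\Phi_{xy}+y^2\Phi_{yy}=0$. What remains is

$$
J\ge\Phi+vL(x,y)+\frac{m^2}2\Big[\alpha\Big(\frac43x-x^2\Big)\Phi_{xx}+\beta\Big(\frac43y-y^2\Big)\Phi_{yy}\Big]-C\varepsilon_i .
$$

Write $\frac43x-x^2=\frac13x^2+\frac43x(1-x)$, and likewise for $y$. By Lemma 6(c) and (3), the terms with a factor $1-x$ or $1-y$ contribute $O(a^2W\sqrt\kappa)$. Replacing $m^2$ by $a^2$ costs the same amount, and $a^2W\sqrt\kappa\le v\kappa^{3/2}\le\varepsilon_i$. Therefore

$$
J\ge\Phi+vL(x,y)+\frac{a^2}6\big(\alpha x^2\Phi_{xx}+\beta y^2\Phi_{yy}\big)-C\varepsilon_i.\tag{11}
$$

*Step 4: comparison with $\Phi_i$.* Write $\tau_j=\tau_{i+1,j}$. By the definition of the potential and Lemma 6(a),

$$
\begin{aligned}
\Phi_i-\Phi&=v\,\ell_{\kappa^2}+\sum_{j>i}v'_j\big(\ell_{\tau_j+a^2}-\ell_{\tau_j}\big)\\
&=vL+\frac{a^2}6\big(\alpha x^2\Phi_{xx}+\beta y^2\Phi_{yy}\big)+O\Big(v\kappa^2+\sum_{j>i}v'_j\frac{a^4}{\tau_j}\Big).
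\end{aligned}
$$

Since $a^2\le\tau_j$, the remainder is $O(\varepsilon_i)$. Together with (11), this proves (5). ∎
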